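# Convergence Limits of a Lagrangian Quasi-Gradient Method for Stochastic Bilevel Programs: Resonant Step Sizes and Two Pisot Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaivoronski and Werner solve the convex pieces of a stochastic bilevel program by a stochastic Arrow–Hurwicz iteration in which the multipliers take much longer steps than the decisions. We study this iteration for convex programs with a saddle point and unbiased estimates with controlled second moments. The primal and dual steps are two deterministic Robbins–Monro sequences whose ratio tends to zero. If the ratio is monotone, the decisions converge almost surely to an optimum on every such program if and only if an explicit nonresonance condition holds. Strict convexity, smoothness and bounded multipliers are not needed.

For rules which divide the two steps by $p$ and $q$ whenever the iteration count doubles, $\sqrt2<q<p\le 2$, the condition fails exactly when $2/\sqrt{pq}$ is a root of $t^3-t-1$ or $t^4-t^3-1$. Thus the convergence theorem of Gaivoronski and Werner is false as stated, although under our assumptions both rules in their experiments converge. We also show that on a fixed bilevel problem the supremum of the attainable convergence exponents is $1/8$.

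**Key-words:** Stochastic quasi-gradient method, bilevel structure, Arrow–Hurwicz method, last-iterate convergence, lower bounds, Pisot numbers.

## 1 Introduction

This paper concerns the inner iteration of the method of Gaivoronski and Werner [GW07] for stochastic programs with recourse and bilevel structure. Their method splits the leader's domain into convex segments. On each segment it samples the gradient of the Lagrangian, descends in the decisions with step $a_k$, and ascends in the multipliers with step $b_k$. Theorem 11 of [GW07] asserts almost sure convergence to the vicinity of a solution for all Robbins–Monro steps with $a_k/b_k\to0$. The objective is merely convex, the multipliers range over an unbounded set, and the iterates are not averaged. We ask how much of this assertion is true and what speed it can offer.

The iteration goes back to Arrow, Hurwicz and Uzawa [AHU58]. With equal steps, its stochastic version converges under strict convexity; see Ermoliev [Erm88] and, for a recent unconstrained version, Ryu, Yuan and Yin [RYY19]. Without strict convexity it can cycle. Holding and Lestas [HL21] showed that the limiting oscillations of the continuous dynamics are linear. Recent last-iterate results for merely convex problems modify the iteration, for example by anchoring, extrapolation or perturbation [RYY19, BK24, ZLS26].

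The use of a vanishing step ratio is due to Nurminski and Verchenko [NV77]. The analyses of this device known to us, such as [LJJ24], rely on a bounded dual set or on curvature in the dual variable. A Lagrangian offers neither. Shugart and Altschuler [SA25] observe that positive steps cannot make the primal–dual pair converge from all starting points on a bilinear problem, and they obtain convergence with negative steps. Their obstruction leaves open whether the decisions alone converge.

We answer this question for deterministic Robbins–Monro steps with $a_k/b_k\to0$, under the assumptions of Section 2.

1. If $a_k/b_k$ is nonincreasing, the decisions converge on every convex program with a saddle point exactly when the steps have no resonant frequency (Theorems 7 and 10).
2. Power rules have no resonant frequency. Doubling rules have one exactly when their growth ratio is one of the two smallest Pisot numbers (Proposition 11 and Theorem 12).
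3. Whether or not the ratio is monotone, the error on a two-variable bilevel problem is almost surely not $O(k^{-\gamma})$ for any $\gamma>1/8$. Every smaller exponent is attained on this problem (Theorem 13 and Proposition 14).

For a single linear constraint and no objective, the iteration is a discrete oscillator of increasing stiffness. The decay of such oscillators is the subject of the Armellini–Tonelli–Sansone theory [Hat97], and Elbert [Elb97] gave a sufficient condition of sine-square type for step function coefficients. Our planar tool, Proposition 2, belongs to this tradition. The main work is to show that nonlinear objectives, inequality constraints, projections and noise create no further obstruction. For this we use occupation measures, a familiar device in stochastic approximation [BS00].

Section 2 fixes notation and treats the planar recursion. Section 3 proves convergence. Section 4 contains the bilevel example, the step size rules and the lower bounds. Section 5 lists what remains open.

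## 2 Notations and deterministic tools

Consider the problem

$$\min_{x\in X} f(x)\quad\text{subject to}\quad E(x)\le0,\qquad e(x)=Ax-e_0=0. \tag{1}$$

Write $c=(E,e)$, $\lambda=(u,v)\in\Lambda=\mathbb R^m_+\times\mathbb R^l$ and $L(x,\lambda)=f(x)+\langle\lambda,c(x)\rangle$. From a given $(x_1,\lambda_1)\in X\times\Lambda$, the iteration is

$$x_{k+1}=\Pi_X\big(x_k-a_k(g_k+J_k^T\lambda_k)\big),\qquad \lambda_{k+1}=\Pi_\Lambda(\lambda_k+b_kc_k). \tag{2}$$

This is Algorithm 2 of [GW07], run without its stopping test and with one step size for all multipliers.

**Assumption 1** *The set $X\subseteq\mathbb R^n$ is closed and convex. The functions $f$ and $E_i$ are convex and continuous on $X$. The function $L$ has a saddle point $(x^*,\lambda^*)$ on $X\times\Lambda$. We write $\lambda^*=(u^*,v^*)$ and $f^*=f(x^*)$.*

**Assumption 2** *The estimates $g_k,J_k,c_k$ are $\mathcal F_{k+1}$-measurable for a filtration $(\mathcal F_k)$. Let $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$. Then $\mathbb E_kg_k$ and the first $m$ rows of $\mathbb E_kJ_k$ are subgradients of $f$ and of the $E_i$ at $x_k$, the remaining rows equal $A$, and $\mathbb E_kc_k=c(x_k)$. For a constant $C$,*

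$$\mathbb E_k\|J_k\|^2\le C,\qquad \mathbb E_k(|g_k|^2+|c_k|^2)\le C(1+|x_k|^2).$$

**Assumption 3** *The steps are positive and deterministic, $\sum a_k=\infty$, $\sum b_k^2<\infty$ and $a_k/b_k\to0$.*

**Assumption 4** *The ratio $a_k/b_k$ is nonincreasing.*

Assumption 3 is condition (23) of [GW07]. The segment problems of that paper satisfy Assumptions 1 and 2 if they have Lagrange multipliers and their sampled data and gradients have bounded second moments.

Projecting $g_k$ and the rows of $J_k$ onto the direction space of the affine hull of $X$ does not change (2). We therefore take this hull as the ambient space and restrict $A$ accordingly. Then $X$ has an interior point.

Put

$$\varepsilon_k=\sqrt{a_k/b_k},\qquad h_k=\sqrt{a_kb_k},\qquad d_k=1-\frac{\varepsilon_{k+1}}{\varepsilon_k},\qquad \tau_k=\sum_{j\le k}h_j,\qquad S_k=\sum_{j\le k}a_j.$$

Then $a_k=\varepsilon_kh_k$ and $\sum h_k^2<\infty$. Under Assumption 4 we also have $0\le d_k<1$, $\sum d_k=\infty$ and $\sum\varepsilon_kd_k=\varepsilon_1$.

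**Definition 1** *Indices $j<k$ are close if $d_j+\dots+d_k\le4$. A frequency $\sigma>0$ is resonant if*

$$\mathcal R(\sigma)=\sum_{j<k\ \mathrm{close}}d_jd_k\sin^2\big(\sigma(\tau_k-\tau_j)\big)<\infty .$$

Let $\mathrm{Rot}(\alpha)$ be the counterclockwise rotation by $\alpha$, and set

$$B_k=\begin{pmatrix}1&0\\0&1-d_k\end{pmatrix}\mathrm{Rot}(\sigma h_k),\qquad 
\tilde B_k=\begin{pmatrix}1&0\\0&1-d_k\end{pmatrix}\begin{pmatrix}1&-\sigma h_k\\ \sigma h_k&1\end{pmatrix}=B_k+O(h_k^2).$$

For $L=\sigma xv$ on $\mathbb R\times\mathbb R$, the matrix $\tilde B_k$ advances $(x_k,\varepsilon_kv_k)$. Each decrease of the step ratio thus damps the scaled multiplier. Resonance means that these decreases occur at nearly the same phase of the oscillation, modulo $\pi$.

**Proposition 2** *Let Assumptions 3 and 4 hold.*

1. *If $\sigma$ is not resonant, then $B_k\cdots B_K\to0$ as $k\to\infty$, for every $K$.*
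2. *If $\sigma$ is resonant and $\delta>0$, there are arbitrarily large $K$ and unit vectors $\pi_K$ such that the absolute value of the first coordinate of $B_k\cdots B_K\pi_K$ has upper limit at least $1-\delta$. The same holds for $\tilde B_k$.*

**Proof.** Let $\pi_{k+1}=B_k\pi_k$. Put $y_k=\mathrm{Rot}(-\sigma\tau_{k-1})\pi_k$, $\nu_k=\mathrm{Rot}(-\sigma\tau_k)(0,1)^T$ and $s_k=\langle\nu_k,y_k\rangle$. Then

$$y_{k+1}=y_k-d_ks_k\nu_k,\qquad |y_k|^2-|y_{k+1}|^2=d_k(2-d_k)s_k^2, \tag{3}$$

so $\sum d_ks_k^2<\infty$. Write $\gamma_{jk}=|\sin\sigma(\tau_k-\tau_j)|=\|\nu_j\nu_j^T-\nu_k\nu_k^T\|$.

For part 1, suppose $|y_k|\downarrow\ell>0$. The matrices are invertible, so we may start at $k=1$. Every planar vector satisfies $\gamma_{jk}|y|\le|\langle\nu_j,y\rangle|+|\langle\nu_k,y\rangle|$. For close $j<k$ this gives

$$\ell^2\gamma_{jk}^2\le\Big(|s_j|+|s_k|+\sum_{j\le i<k}d_i|s_i|\Big)^2\le3\Big(s_j^2+s_k^2+4\sum_{j\le i<k}d_is_i^2\Big).$$

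Summing with weights $d_jd_k$ yields $\ell^2\mathcal R(\sigma)\le3(4+4+64)\sum d_is_i^2$. Hence $\sigma$ is resonant.

For part 2, split the indices into consecutive blocks $I_i$ with $1\le\sum_{k\in I_i}d_k<2$. Put

$$\Gamma_i=\sum_{j,k\in I_i\cup I_{i+1}}d_jd_k\gamma_{jk}^2 .$$

Then $\sum\Gamma_i\le4\mathcal R(\sigma)<\infty$. Choose $j(i)\in I_i$ with $\sum_{k\in I_i\cup I_{i+1}}d_k\gamma_{j(i)k}^2\le\Gamma_i$. The triangle inequality, averaged over $I_{i+1}$, gives $\gamma_{j(i)j(i+1)}^2\le2\Gamma_i+2\Gamma_{i+1}$.

Start at the first index $K$ of a block $I_{i_0}$, with a unit vector $y_K\perp\nu_{j(i_0)}$. Let $\beta_i$ be the value of $|\langle\nu_{j(i)},y_k\rangle|$ at the first index of $I_i$. The factors $I-d_k\nu_k\nu_k^T$ have norm at most one. Replacing every $\nu_k$ in block $I_i$ by $\nu_{j(i)}$ therefore changes any partial product within the block by at most $\sum_{I_i}d_k\gamma_{j(i)k}\le\sqrt{2\Gamma_i}$. Consequently,

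$$\beta_{i+1}\le\tfrac12\beta_i+\sqrt{2\Gamma_i}+\gamma_{j(i)j(i+1)},\qquad |s_k|\le\beta_i+\sqrt{2\Gamma_i}+\gamma_{j(i)k}\quad(k\in I_i).$$

Since $\beta_{i_0}=0$, taking $\ell^2$ norms bounds first $\sum\beta_i^2$ and then $\sum_{k\ge K}d_ks_k^2$ by an absolute constant times $\sum_{i\ge i_0}\Gamma_i$. By (3), $\lim|y_k|\ge1-\delta/2$ for large $i_0$.

The second coordinate of $\pi_{k+1}$ is $(1-d_k)s_k$, and $\liminf|s_k|=0$. This proves the claim for $B_k$. The products of the $\tilde B_k$ differ from those of the $B_k$ by at most $\exp(C\sum_{k\ge K}h_k^2)-1$, which is below $\delta/2$ for large $K$. ■

## 3 Convergence of the stochastic iteration on a segment

Assumptions 1–4 hold throughout this section. We use the theorem of Robbins and Siegmund [RS71] in the following form. A nonnegative adapted sequence with $\mathbb E_kV_{k+1}\le(1+\alpha_k)V_k+\alpha_k$, for summable constants $\alpha_k\ge0$, converges almost surely.

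Put $w_k=(w_k^u,w_k^v)=\varepsilon_k\lambda_k$, $\zeta_k=(x_k,w_k)$, $G_k=\varepsilon_kg_k+J_k^Tw_k$ and $\bar G_k=\mathbb E_kG_k$. Since $\Lambda$ is a cone, (2) becomes

$$x_{k+1}=x_k-h_kG_k-n_k,\qquad \tilde w_k=\Pi_\Lambda(w_k+h_kc_k),\qquad w_{k+1}=(1-d_k)\tilde w_k, \tag{4}$$

where $n_k$ is normal to $X$ at $x_{k+1}$. For $(x,\lambda)\in X\times\Lambda$ define

$$V_k(x,\lambda)=|x_k-x|^2+|w_k-\varepsilon_k\lambda|^2,$$

$$\Delta_k(x,\lambda)=h_k\langle\bar G_k,x_k-x\rangle+\langle n_k,x_{k+1}-x\rangle-h_k\langle c(x_k),w_k-\varepsilon_k\lambda\rangle .$$

Convexity gives

$$\Delta_k(x,\lambda)\ge a_k\big(L(x_k,\lambda)-L(x,\lambda_k)\big)+\langle n_k,x_{k+1}-x\rangle, \tag{5}$$

and the last term is nonnegative. Expanding the squares in (4) gives

$$V_{k+1}\le V_k-2\Delta_k-d_k|\tilde w_k-\varepsilon_k\lambda|^2+\kappa_k. \tag{6}$$

Here $q_k=h_k^2(|G_k|^2+|c_k|^2)$ and

$$\kappa_k=q_k-2h_k\langle G_k-\bar G_k,x_k-x\rangle+2h_k\langle c_k-c(x_k),w_k-\varepsilon_k\lambda\rangle .$$

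**Lemma 3** *With probability one, the following statements hold.*

1. *The sequence $\zeta_k$ is bounded and $\sum q_k<\infty$.*
2. *For every polynomial $\psi$, the series $\sum h_k\psi(\zeta_k)(G_k-\bar G_k)$ and $\sum h_k\psi(\zeta_k)(c_k-c(x_k))$ converge. So does $\sum\kappa_k$ for every $(x,\lambda)$. These series also converge after their terms are multiplied by $\varepsilon_k$.*
3. *For every optimal $\bar x$, the sequence $V_k(\bar x,\lambda^*)$ converges and $\sum\Delta_k(\bar x,\lambda^*)<\infty$. Moreover, $\sum d_k|\tilde w_k|^2<\infty$.*

**Proof.** At a saddle point, $\Delta_k\ge0$ by (5). Hence $V_k=V_k(x^*,\lambda^*)$ satisfies $\mathbb E_kV_{k+1}\le V_k+Ch_k^2(1+V_k)$ and converges. Thus $\zeta_k$ is bounded and $\sum\mathbb E_kq_k<\infty$, which gives part 1.

For each of the countably many monomials $\psi$, the first two series in part 2 have martingale difference terms with almost surely summable conditional variances. They therefore converge. Linearity and Abel's test give the rest of part 2.

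Every optimal $\bar x$ forms a saddle point with $\lambda^*$. Part 3 now follows pathwise from (6) and $\sum d_k\varepsilon_k^2<\infty$. ■

For the next two lemmas we fix an outcome with these properties. The first lemma replaces a constraint qualification.

**Lemma 4** *If $\bar w\in\Lambda$ and $\langle\bar w,c(x)\rangle\ge0$ for all $x\in X$, then $\limsup\langle\bar w,w_k\rangle\le0$.*

**Proof.** Put $s_k=\langle\bar w,w_k\rangle$ and $\tilde s_k=\langle\bar w,\tilde w_k\rangle$. Projection onto $\Lambda$ only increases the inequality coordinates. Hence

$$s_{k+1}\ge s_k+\rho_k-d_k\tilde s_k,\qquad \rho_k=h_k\langle\bar w,c_k-c(x_k)\rangle .$$

By Lemma 3, $\sum\rho_k$ converges, $\tilde s_k-s_k\to0$ and $\sum d_k\tilde s_k^2<\infty$. In particular, $\liminf|s_k|=0$.

Suppose $\limsup s_k>3\delta>0$. Then there are arbitrarily large $j<k$ with $s_j>3\delta$, $s_k<2\delta$ and $s_i\ge2\delta$ for $j\le i<k$. For large $j$ we have $\tilde s_i\ge\delta$ on this range, so

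$$\delta<s_j-s_k\le\delta^{-1}\sum_{i\ge j}d_i\tilde s_i^2-\sum_{j\le i<k}\rho_i .$$

The right side tends to zero, a contradiction. ■

Let $\varphi=f+\langle v^*,e\rangle$ and

$$M=\{x\in X:E(x)\le0,\ \varphi(x)\le f^*\}.$$

This set is closed and convex, and its points with $e(x)=0$ are optimal. For $x\in X$ with $E(x)\le0$ we have $\varphi(x)\ge L(x,\lambda^*)\ge f^*$.

**Lemma 5** *The linear system*

$$\dot x=-A^Tw^v,\qquad \dot w^v=e(x) \tag{7}$$

*has a solution such that, for every $t$, we have $x(t)\in M$ and $(x(t),0,w^v(t))$ is a cluster point of $(\zeta_k)$.*

**Proof.** Along a subsequence of $N$, the measures $S_N^{-1}\sum_{k\le N}a_k\delta_{\zeta_k}$ converge weakly to a probability measure $\mu$. All limits below are taken along this subsequence. The support of $\mu$ is compact and consists of cluster points. By summation by parts, every bounded sequence $\psi_k$ satisfies

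$$\sum_{k\le N}\varepsilon_k(\psi_{k+1}-\psi_k)=O(1). \tag{8}$$

*Step 1: multipliers and projections.* Take $\lambda=0$ in (5) and (6), multiply by $\varepsilon_k$ and sum. For every $x\in X$ we obtain

$$0\le\sum_{k\le N}\varepsilon_k\langle n_k,x_{k+1}-x\rangle\le\sum_{k\le N}a_k\langle w_k,c(x)\rangle+o(S_N). \tag{9}$$

So $\bar w=\int w\,d\mu$ satisfies the hypothesis of Lemma 4, and $|\bar w|^2=\int\langle\bar w,w\rangle\,d\mu\le0$. Thus $\bar w=0$. Since $w^u\ge0$, we have $w^u=0$ on the support.

Now let $x$ be the centre of a ball of radius $\delta$ contained in $X$. Then $\langle n_k,x_{k+1}-x\rangle\ge\delta|n_k|$, and (9) gives $\sum_{k\le N}\varepsilon_k|n_k|=o(S_N)$.

*Step 2: test functions.* Let $\psi(x,w)$ be a polynomial which is nondecreasing in each coordinate of $w^u$. Taylor's formula and (4) give

$$\psi(\zeta_{k+1})-\psi(\zeta_k)\ge h_k\big(\langle\nabla_w\psi(\zeta_k),c_k\rangle-\langle\nabla_x\psi(\zeta_k),G_k\rangle\big)-C(|n_k|+d_k+q_k).$$

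Multiply by $\varepsilon_k$, sum and divide by $S_N$. We have $\bar G_k=A^Tw_k^v+O(\varepsilon_k+|w_k^u|)$ and $\sum\varepsilon_kd_k<\infty$. Together with (8), Lemma 3 and Step 1, this yields

$$\int\big(\langle\nabla_w\psi,c(x)\rangle-\langle\nabla_x\psi,A^Tw^v\rangle\big)\,d\mu\le0. \tag{10}$$

For $\psi=w_i^u\chi(x)^2$, with $\chi$ a polynomial, (10) says $\int\chi^2E_i\,d\mu\le0$. Approximating $\max(E_i,0)$ uniformly by such $\chi$ shows that $E_i\le0$ on the support.

For $\psi$ independent of $w^u$, we may apply (10) to $\pm\psi$, so equality holds. The flow $\Phi_t$ of (7) is affine, so $\psi\circ\Phi_t$ is again such a polynomial. Hence $\frac d{dt}\int\psi\circ\Phi_t\,d\mu=0$. Polynomials determine compactly supported measures, so $\mu$ and its support are invariant under (7).

*Step 3: the objective.* Sum (5) and (6) with $x=x^*$ and $\lambda=(0,v^*)$. Since $L(x^*,\lambda_k)\le f^*$, the sums $\sum_{k\le N}a_k(\varphi(x_k)-f^*)$ are bounded above. Hence $\int\varphi\,d\mu\le f^*$. By Step 2, $\varphi\ge f^*$ on the support, so equality holds there. Any orbit in the support has the required properties. ■

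The next lemma shows that every direction in which a limiting orbit can oscillate obeys the planar recursion, up to noise and an absolutely summable error.

**Lemma 6** *Let $\sigma$ be a positive, nonresonant singular value of $A$. With probability one, $\langle\xi,x_k-\bar x\rangle\to0$ simultaneously for all optimal $\bar x$ and all $\xi$ such that $A^TA\xi=\sigma^2\xi$ and $\bar x\pm\xi\in M$.*

**Proof.** Put $\hat\xi=A\xi/\sigma$ and

$$r_k=\langle\xi,x_k-\bar x\rangle,\qquad r_k'=\varepsilon_k\langle\hat\xi,v_k-v^*\rangle,\qquad R_k=\langle\xi,h_k\bar G_k+n_k\rangle-\sigma h_kr_k' .$$

Since $\bar x\pm\xi\in M$, we have $L(\bar x\pm\xi,\lambda_k)\le f^*\pm\sigma\langle\hat\xi,v_k-v^*\rangle$. Also $L(x_k,\lambda^*)\ge f^*$. Therefore (5) gives

$$\Delta_k(\bar x,\lambda^*)\mp\langle\xi,h_k\bar G_k+n_k\rangle=\Delta_k(\bar x\pm\xi,\lambda^*)\ge\mp\sigma h_kr_k' .$$

That is, $|R_k|\le\Delta_k(\bar x,\lambda^*)$. By Lemma 3, $\sum|R_k|<\infty$.

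We have $\langle\hat\xi,e(x_k)\rangle=\sigma r_k$. Hence the bounded sequence $\pi_k=(r_k,r_k')^T$ satisfies

$$\pi_{k+1}=B_k\pi_k+m_k+O(|R_k|+h_k^2),$$

$$m_k=h_k\big(-\langle\xi,G_k-\bar G_k\rangle,\ (1-d_k)\langle\hat\xi,c_k^v-e(x_k)\rangle\big)^T,$$

where $c_k^v$ is the equality part of $c_k$.

Define $N_1=0$ and $N_{k+1}=B_kN_k+m_k$. We claim that, almost surely, $N_k\to0$ for all $\xi$ in the eigenspace. By linearity it suffices to treat one fixed $\xi$. Since $\zeta_k$ is almost surely bounded, it also suffices to treat, for each integer $T$, the input $m_k\mathbf 1\{|\zeta_k|\le T\}$. For this input, $\mathbb E_k|N_{k+1}|^2\le|N_k|^2+Ch_k^2$, so $|N_k|^2$ converges. Moreover,

$$\mathbb E|N_{k+1}|^2\le C\sum_{j\le k}\|B_k\cdots B_{j+1}\|^2h_j^2\to0$$

by Proposition 2 and dominated convergence. This proves the claim.

Finally, $\pi_k-N_k$ satisfies the same recursion with an absolutely summable input. It tends to zero, again by Proposition 2 and dominated convergence. ■

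**Theorem 7** *Assume that*

1. *Assumptions 1–4 hold,*
2. *no positive singular value of $A$ is resonant.*

*Then, with probability one, $x_k$ converges to an optimal solution of (1) and $\varepsilon_k\lambda_k\to0$.*

**Proof.** Take the orbit from Lemma 5. It has the form

$$x(t)=\bar x+\sum_\sigma(\xi_\sigma\cos\sigma t+\xi_\sigma'\sin\sigma t),\qquad e(\bar x)=0 .$$

The sum runs over the distinct positive singular values of $A$. The vectors $\xi_\sigma,\xi_\sigma'$ lie in the $\sigma^2$-eigenspace of $A^TA$.

Take long-time averages of $x(t)\in M$ with the nonnegative weights $1$, $1\pm\cos\sigma t$ and $1\pm\sin\sigma t$. This shows that $\bar x$, $\bar x\pm\xi_\sigma/2$ and $\bar x\pm\xi_\sigma'/2$ lie in $M$. In particular, $\bar x$ is optimal.

Each $x(t)$ is a cluster point of $(x_k)$, so Lemma 6 gives $\langle\xi_\sigma,x(t)-\bar x\rangle\equiv0$. The coefficient of $\cos\sigma t$ in this function is $|\xi_\sigma|^2$. Hence $\xi_\sigma=0$, and likewise $\xi_\sigma'=0$.

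The orbit is therefore a single point $(\bar x,\bar w)$, with $\bar w^u=0$ and $A^T\bar w^v=0$. Then $\langle\bar w,c(\cdot)\rangle\equiv0$. Since $\bar w$ is a cluster point of $(w_k)$, Lemma 4 gives $\bar w=0$. Thus the convergent sequence $V_k(\bar x,\lambda^*)$ has a subsequence tending to zero, and its limit is zero. ■

**Corollary 8** *Let Assumptions 1–4 hold, and enter each equality constraint as two opposite inequalities. Then $x_k$ converges almost surely to an optimal solution, whether or not the steps have resonant frequencies.*

**Proof.** Splitting $v^*$ into its positive and negative parts gives a saddle point of the new Lagrangian. No equality constraints remain, so condition 2 of Theorem 7 is void. ■

## 4 Study of a bilevel example

### 4.1 Model formulation

For $\sigma>0$ and $\omega$ uniform on $[-1,1]$, consider

$$\begin{aligned}
&\min_{y\in[-1,1]}\ \tfrac14(y+z^*)^2+\mathbb E\,Q(y,\omega),\\
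&z^*=\arg\min_{z\in[-1,1]}\tfrac{\sigma}{2\sqrt2}(z-y)^2,\\
&Q(y,\omega)=\min\{y_2:\ y_2\ge0,\ y_2=1+\omega y\}.
\end{aligned} \tag{11}$$

This problem satisfies Assumptions 2–4 of [GW07] and has a single segment. Put $x=(y,z)$, $r=(z-y)/\sqrt2$ and $t=(y+z)/\sqrt2$. The segment problem is to minimize $1+t^2/2$ over $X=[-1,1]^2$, subject to the follower's optimality condition $\sigma r=0$. It satisfies our Assumptions 1 and 2, and its only solution is $x=0$.

Let $\omega_k$ be the sample mean used at iteration $k$, for arbitrary deterministic sample sizes. The $\omega_k$ are independent, centred and bounded by one, and they have densities. When the projection is inactive, (2) reads

$$r_{k+1}=r_k-\sigma a_kv_k+\frac{a_k\omega_k}{\sqrt2},\qquad v_{k+1}=v_k+\sigma b_kr_k, \tag{12}$$

together with $t_{k+1}=(1-a_k)t_k-a_k\omega_k/\sqrt2$. A solution of (12) with all $\omega_k=0$ will be called *homogeneous*.

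**Lemma 9** *Let $\mathcal S$ be a Borel linear space of sequences $(r_k,v_k)$ which is stable under changes of finitely many terms. Suppose that, with positive probability, $x_k\to0$ and $(r_k,v_k)\in\mathcal S$. Then every homogeneous solution lies in $\mathcal S$.*

**Proof.** If $x_k\to0$, the projection is eventually inactive. So for some $K$, the solution of (12) started from the actual state at time $K$ lies in $\mathcal S$ with positive probability.

By Fubini's theorem we can fix all samples except $\omega_K,\omega_{K+1}$ so that this happens for a set of pairs $(\omega_K,\omega_{K+1})\in\mathbb R^2$ of positive measure. That set is an affine subspace, so it is the whole plane. Hence the responses to both impulses lie in $\mathcal S$. At time $K+2$ they are nonzero multiples of $(1,\sigma b_{K+1})$ and $(1,0)$. They therefore span the homogeneous solutions. ■

### 4.2 Divergence and step size rules

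**Theorem 10** *Assume that*

1. *Assumptions 3 and 4 hold,*
2. *$\sigma$ is resonant.*

*Then on problem (11), from every starting point, $\limsup|x_k|>0$ with probability one. Moreover, for every $\delta>0$ there are arbitrarily large indices $K$ and starting points at time $K$ for which $\limsup|x_k|\ge1/2$ with probability at least $1-\delta$.*

**Proof.** By Proposition 2, some homogeneous solution has $r_k\not\to0$. Lemma 9 with $\mathcal S=\{r_k\to0\}$ proves the first claim.

For the second, take $\pi_K$ from Proposition 2, and start with $t_K=0$ and $(r_K,\varepsilon_Kv_K)=\frac34\pi_K$. For suitable large $K$, the noise-free solution in the coordinates $(r,\varepsilon v,t)$ has norm at most $0.8$ and satisfies $\limsup|r_k|\ge0.7$.

The deviation $N_k$ of the unprojected noisy recursion from this solution satisfies

$$N_K=0,\qquad \mathbb E_k|N_{k+1}|^2\le(1+\sigma^2h_k^2)|N_k|^2+a_k^2 .$$

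The maximal inequality for nonnegative supermartingales gives $\mathbb P(\sup|N_k|\ge0.1)\le C\sum_{k\ge K}a_k^2$. Outside this event the projection never acts, and $\limsup|r_k|\ge0.6$. ■

Theorems 7 and 10 give the announced characterization. *Steps satisfying Assumptions 3 and 4 yield almost sure convergence to an optimum on all problems satisfying Assumptions 1 and 2 if and only if they have no resonant frequency.* The second part of Theorem 10 shows that resonance also rules out a guarantee of convergence to a small vicinity of the solution.

We now apply this to the two kinds of rules used in [GW07].

**Proposition 11** *The following rules satisfy Assumptions 3 and 4 and have no resonant frequency:*

1. *$a_k=ak^{-\alpha}$ and $b_k=bk^{-\gamma}$, with $a,b>0$ and $1/2<\gamma<\alpha\le1$;*
2. *rule (36) of [GW07], namely $a_k=0.1/(1+s)$ and $b_k=0.1/(1+s^\gamma)$ for $s=\lceil k/10\rceil$, with $1/2<\gamma<1$.*

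**Proof.** The assumptions are checked directly. Put $\alpha=1$ in case 2, and let $k(s)$ be the $s$-th index with $d_k>0$. Then

$$d_{k(s)}\sim\frac{\alpha-\gamma}{2s},\qquad \tau_{k(s+1)}-\tau_{k(s)}\asymp s^{-(\alpha+\gamma)/2}.$$

For large $S$, the indices $k(s)$ with $S\le s<2S$ are pairwise close. The spacings of their phases $\sigma\tau_{k(s)}$ tend to zero and lie within a fixed factor of each other. The phases cover an interval whose length tends to infinity.

Hence a fixed positive fraction of these pairs has $\sin^2\ge1/2$. Each pair has weight of order $S^{-2}$. Every large dyadic range thus contributes at least a fixed positive amount to $\mathcal R(\sigma)$. ■

A *doubling rule* has the form

$$a_k=a\,p^{-s},\qquad b_k=b\,q^{-s}\qquad(2^{s-1}\le k<2^s), \tag{13}$$

with $a,b>0$. It satisfies Assumption 3 exactly when $\sqrt2<q<p\le2$, and it then satisfies Assumption 4. Rule (37) of [GW07] is the case $a=b=1/4$, $p=2$, $q=1.9$.

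A *Pisot number* is a real algebraic integer greater than one whose other conjugates have modulus less than one. We use two classical results.

* **Pisot** [Pis38; Sal63, Chapter I]. Let $\theta>1$. There is $t>0$ with $\sum_s\sin^2(\pi t\theta^s)<\infty$ if and only if $\theta$ is a Pisot number. In that case every such $t$ lies in $\mathbb Q(\theta)$, and every positive $t\in\mathbb Z[\theta]$ has this property.
* **Siegel** [Sie44]. The only Pisot numbers below $\sqrt2$ are the root $\theta_1=1.3247\ldots$ of $t^3-t-1$ and the root $\theta_2=1.3802\ldots$ of $t^4-t^3-1$.

**Theorem 12** *Consider rule (13) with $\sqrt2<q<p\le2$, and put $\theta=2/\sqrt{pq}$.*

1. *If $\theta\notin\{\theta_1,\theta_2\}$, then $x_k$ converges almost surely to an optimum on every problem satisfying Assumptions 1 and 2.*
2. *If $\theta\in\{\theta_1,\theta_2\}$, the resonant frequencies form a countable dense subset of $(0,\infty)$ which contains $2\pi/\sqrt{ab}$. For each of them, the iterates on problem (11) almost surely fail to converge to the solution.*

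**Proof.** We have $d_k=d:=1-\sqrt{q/p}$ for $k=2^s-1$, and $d_k=0$ otherwise. Between the indices $2^{s-1}-1$ and $2^s-1$, the time $\tau$ advances by $T_s=\frac12\sqrt{ab}\,\theta^s$.

Consecutive indices with $d_k>0$ are close, and a close pair spans at most $4/d$ such indices. Since $|\sin(\alpha+\beta)|\le|\sin\alpha|+|\sin\beta|$, it follows that

$$\mathcal R(\sigma)<\infty\iff\sum_s\sin^2\big(\tfrac12\sigma\sqrt{ab}\,\theta^s\big)<\infty .$$

The restrictions on $p$ and $q$ give $1<\theta<\sqrt2$. By the theorems of Pisot and Siegel, a resonant frequency exists exactly when $\theta\in\{\theta_1,\theta_2\}$.

In that case the resonant set is contained in $(2\pi/\sqrt{ab})\,\mathbb Q(\theta)$. It contains the positive elements of the dense group $(2\pi/\sqrt{ab})\,\mathbb Z[\theta]$. Theorems 7 and 10 finish the proof. ■

Rule (37) of [GW07] has $\theta=\sqrt{20/19}$, so it converges. On the other hand,

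$$a=b=\tfrac14,\qquad q=\tfrac32,\qquad p=\frac{8}{3\theta_1^2}=1.5195\ldots,\qquad\sigma=8\pi$$

is a counterexample to [GW07, Theorem 11].

### 4.3 Speed of convergence

The next bound does not need Assumption 4. Its fourth root is the one familiar from the Liouville–Green approximation. We use angles of Prüfer type, which require no regularity of the steps.

**Theorem 13** *Assume that*

1. *Assumption 3 holds, and the iteration is applied to (11) with any $\sigma>0$ and any starting point,*
2. *$\eta_k>0$ is deterministic and nonincreasing,*
3. *with positive probability, $x_k\to0$ and $r_k=O(\eta_k)$.*

*Then there is a constant $C$ such that*

$$S_N\le C+C\sum_{k\le N}b_k\eta_k^4\qquad\text{for all }N. \tag{14}$$

*In particular, $\sum\eta_k^8=\infty$, and $\eta_k$ is not $o\big((a_k/b_k)^{1/4}\big)$. Under condition 1 alone, $v_k$ is almost surely unbounded on the event $x_k\to0$.*

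**Proof.** Collect two independent homogeneous solutions into vectors $\mathbf r_k,\mathbf v_k\in\mathbb R^2$. Normalize them so that $W_k=\det(\mathbf r_k,\mathbf v_k)$ has $W_1=1$. As in [SA25], $W_{k+1}=(1+\sigma^2a_kb_k)W_k$. Hence $|\mathbf r_k||\mathbf v_k|\ge1$. Lemma 9 with $\mathcal S=\{r_k\to0,\ v_k\text{ bounded}\}$ proves the last claim.

Under condition 3, Lemma 9 gives $|\mathbf r_k|=O(\eta_k)$. Rescale $\eta$ so that $|\mathbf r_k|\le\eta_k$. We have

$$\det(\mathbf r_k,\mathbf r_{k+1})=-\sigma a_kW_k,\qquad\det(\mathbf v_k,\mathbf v_{k+1})=-\sigma b_kW_k .$$

So $\mathbf r_k$ and $\mathbf v_k$ turn clockwise by angles $\alpha_k,\beta_k\in(0,\pi)$. These satisfy

$$\alpha_k\ge\sin\alpha_k\ge\frac{\sigma a_k}{\eta_k^2},\qquad \beta_k\le\pi\frac{|\mathbf v_{k+1}-\mathbf v_k|}{|\mathbf v_k|}\le\pi\sigma b_k\eta_k^2 .$$

The angle $\vartheta_k$ from $\mathbf r_k$ to $\mathbf v_k$ stays in $(0,\pi)$, because $W_k>0$. The numbers $\vartheta_{k+1}-\vartheta_k$ and $\alpha_k-\beta_k$ agree modulo $2\pi$ and lie in $(-\pi,\pi)$, so they are equal. Summation by parts gives

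$$\sum_{k\le N}\eta_k^2(\alpha_k-\beta_k)\le\pi\eta_1^2,$$

which implies (14).

If $\sum\eta_k^8<\infty$, the right side of (14) is bounded by the Cauchy–Schwarz inequality. If $\eta_k^4=o(a_k/b_k)$, it is $o(S_N)$. Both contradict $S_N\to\infty$. ■

Thus, under Assumption 3, the error is almost surely not $O(k^{-\gamma})$ for any $\gamma>1/8$, whatever the sample sizes. For rule (37) of [GW07] the exponent is at most $\frac14\log_2(20/19)\approx0.0185$. The value $1/8$ is exact for this example.

**Proposition 14** *Let $a_k=1/k$ and $b_k=k^{-\gamma}$, with $1/2<\gamma<1$. Then on problem (11), $|x_k|=O(k^{-(1-\gamma)/4})$ almost surely.*

**Proof.** By Theorem 7 and Proposition 11, $x_k\to0$, so the projection is eventually inactive. From then on $kt_{k+1}=(k-1)t_k-\omega_k/\sqrt2$, which gives $t_k=O(k^{-1/3})$ almost surely.

Put $\rho=(1-\gamma)/2$. Then $\varepsilon_k=k^{-\rho}$, $d_k=\rho/k+O(k^{-2})$ and $\varepsilon_kh_k=1/k$. For $\xi\in\mathbb R^2$ let

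$$H_k(\xi)=|\xi|^2-(\rho/\sigma)\varepsilon_k\xi_1\xi_2 .$$

For large $k$ this form is comparable to $|\xi|^2$. With the summable sequence $\delta_k=h_k^2+\varepsilon_k/k$, expansion gives

$$H_{k+1}(\tilde B_k\xi)=H_k(\xi)-2d_k\xi_2^2-d_k(\xi_1^2-\xi_2^2)+O(\delta_k)|\xi|^2=\big(1-d_k+O(\delta_k)\big)H_k(\xi).$$

Hence $\Psi_k=\tilde B_{k-1}\cdots\tilde B_1$ has norm $O(\varepsilon_k^{1/2})$. Since $\det\Psi_k\ge\varepsilon_k$, its inverse has norm $O(\varepsilon_k^{-1/2})$.

Because $\sum a_k^2/\varepsilon_{k+1}<\infty$, the series $\sum a_k\omega_k\Psi_{k+1}^{-1}(1,0)^T$ converges almost surely. Variation of constants in (12) gives $r_k=O(\varepsilon_k^{1/2})$. ■

A flatter objective lowers the ceiling further.

**Corollary 15** *For every $\gamma>1/10$ there is an integer $m\ge2$ with the following property. Add to (11) a leader variable $y'\in[-1,1]$ with cost $(y')^{2m}$. For all steps satisfying Assumption 3 and all sufficiently small $y_1'\ne0$, the error $|f(x_k)-f^*|+|e(x_k)|$ is almost surely not $O(k^{-\gamma})$.*

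**Proof.** We may assume $\gamma<1/8$. The new variable does not affect $(y_k,z_k,v_k)$, and the error equals $t_k^2/2+(y_k')^{2m}+\sigma|r_k|$. Suppose it is $O(k^{-\gamma})$ with positive probability. Then (14) and the Cauchy–Schwarz inequality give $S_k=O(k^{1/2-4\gamma})$.

Take $y_1'$ so small that $2ma_k(y_1')^{2m-2}\le1/2$ for all $k$. Then $(y_k')^{-(2m-2)}$ grows by $O(a_k)$ at step $k$. Hence $(y_k')^{2m}$ is at least a positive constant times $S_k^{-m/(m-1)}$. This forces $\gamma\le(\frac12-4\gamma)\frac m{m-1}$, which is false for large $m$. ■

## 5 Conclusions

For deterministic Robbins–Monro steps whose ratio decreases to zero, resonance with an equality constraint is the only obstruction to convergence of the decisions under Assumptions 1 and 2. Such constraints arise naturally in the bilevel setting, where they express the follower's optimality. Among doubling rules, resonance occurs for exactly two values of $pq$. It disappears if equalities are entered as pairs of inequalities. The unmodified iteration remains slow for all steps satisfying Assumption 3. On problem (11) its exponent cannot exceed $1/8$, and convergence of the decisions forces the multiplier to be unbounded.

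We have not characterized convergence for nonmonotone ratios, adaptive steps, or different steps for the two kinds of multipliers. We also do not know whether the exponent $1/10$ of Corollary 15 can be approached on all smooth convex programs.
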